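\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\frob}{\mathrm{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}
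\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}

\title{Relative-Accuracy Estimation of Asymptotically Smooth\\ Covariance Matrices Without Ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armstrong, Damle, and Otto showed that an $n\times n$ covariance matrix $C$ with an asymptotically smooth kernel can be estimated in the Frobenius norm from polylogarithmically many samples. Inversion and data assimilation call for more, namely small relative error in every direction. We study this problem for $C+\lambda I$, where $\lambda>0$ is a floor that may be polynomially small in $n$. We give a polynomial-time estimator that returns lower and upper confidence matrices in the semidefinite order. For Gaussian data it is optimal at every $C$, up to logarithmic factors, among estimators that must tolerate added white noise and perturbations within the hierarchical format. We then bound its sample size by a quantity that measures how well the precision matrix can be assembled from sparse stencils. On a uniform grid in fixed dimension, this quantity is polylogarithmic in $n/\lambda$ for \emph{every} scale mixture of Gaussian kernels, uniformly in the mixture. The same holds for nonstationary covariances that are spectrally equivalent to one. Smoothness alone does not suffice: at condition number $\kappa\le n$, the worst-case sample size for accuracy $\eps$ is $\kappa/\eps^2$ up to logarithms. Finally, estimators that are linear in the sample covariance, including fixed localization, need $n$ samples on a class where the new estimator needs polylogarithmically many.
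\end{abstract}

\section{Introduction}

When does a small ensemble determine the variance of every linear functional of a spatial field to within a few percent? Call $\widehat\Sigma$ \emph{$\eps$-accurate} for $\Sigma$ if
\begin{equation}\label{eq:rel}
(1-\eps)\Sigma\preceq\widehat\Sigma\preceq(1+\eps)\Sigma .
\end{equation}
For Gaussian data with a covariance of rank $k$, the sample covariance has this property after $\cO(k/\eps^2)$ draws, however widely the nonzero eigenvalues are spread \cite{wainwright}. Armstrong, Damle, and Otto \cite{ado} asked whether hierarchical rank structure is statistically almost as favorable as low rank. Their estimator HCov settles the matter for asymptotically smooth kernels in the Frobenius norm. That norm, however, is blind to the directions of small variance, and HCov can return an indefinite matrix. Their second estimator, RSCov, is positive definite but has no error bound.

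This paper answers their question in the sense of \eqref{eq:rel}. We estimate $C_\lambda:=C+\lambda I$ for a floor $\lambda>0$ chosen by the user. Choosing $\lambda\le\eps\lambda_{\min}(C)$ gives an estimate of $C$ itself. We assume neither stationarity nor ellipticity, by which we mean equivalence of the precision matrix to a Sobolev norm of fixed order. Ellipticity already fails for the first test problem of \cite{ado}, whose short waves have a Gaussian kernel. In the following summary the spatial dimension and the smoothness constants are fixed, the data are Gaussian, and logarithmic factors involve $n$, $1/\lambda$, $1/\eps$, and the inverse separation of the points.

\begin{enumerate}
\item \underline{The sample complexity at each covariance.} We define a number $\lev^*_\lambda(C)$, the leverage, and an estimator, RelCov, that is $\eps$-accurate from $\lev^*_\lambda(C)/\eps^2$ samples up to logarithms (Theorem~\ref{thm:main}). No estimator does better by more than logarithms, even one that is told $C$, if it must also succeed when white noise and a perturbation in the hierarchical format are added to $C$ (Theorem~\ref{thm:instance}).

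\item \underline{An explicit bound.} Up to logarithms, $\chi(C_\lambda)/\eps^2$ samples suffice, where the \emph{stencil number} $\chi$ measures how well $C_\lambda^{-1}$ is approximated by a sum of squares of sparse functionals (Corollary~\ref{cor:smooth}). It never exceeds the condition number. The linear dependence on either quantity is sharp, and one approximate conservation law is enough to force it (Theorem~\ref{thm:conservation}).

\item \underline{Arbitrary superpositions of lengthscales.} On a uniform grid, $\chi(C_\lambda)$ is polylogarithmic for every scale mixture of Gaussian kernels, with constants depending only on the dimension (Theorem~\ref{thm:mixture}). These are all of the continuous isotropic kernels that are valid in every dimension \cite{schoenberg}. The bound is stable under spectral equivalence, rescaling of the variables, and the addition of a few global modes.

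\item \underline{Nonlinearity is necessary.} HCov, localization with a fixed taper, and all other linear functions of the sample covariance need $n$ samples on a class with $\chi\le2$ (Theorem~\ref{thm:linear}).
\end{enumerate}

The upper bounds require only a fourth-moment condition in place of Gaussianity. The results are theoretical: RelCov takes polynomial rather than near-linear time, and we have not optimized constants or powers of logarithms.

\section{Background}

We first explain what relative accuracy provides, then review related work, and finally recast the format of \cite{ado} as a linear model. Throughout, $C_t:=C+tI$ and $\|u\|_\Sigma^2:=u\tp\Sigma u$. Two positive definite matrices are \emph{within a factor $K$} if $a\Sigma\preceq\Sigma'\preceq Ka\Sigma$ for some $a>0$. Subscripts on $\lesssim$ list the parameters on which the hidden constant depends.

\subsection{The Need for Relative Accuracy}

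Suppose that $\Sigma\preceq\widehat\Sigma\preceq(1+\eps)\Sigma$, which is the form our guarantee takes. Then $\widehat\Sigma$ is positive definite, its inverse is $\eps$-accurate for $\Sigma^{-1}$, and each eigenvalue has relative error at most $\eps$. The two applications that motivate \cite{ado} inherit guarantees as well.

\begin{enumerate}
\item \underline{Model reduction.} Let $\Pi$ and $\widehat\Pi$ project onto leading $r$-dimensional eigenspaces of $\Sigma$ and $\widehat\Sigma$. For every $r$, the unexplained variance is nearly minimal:
\[
\tr((I-\widehat\Pi)\Sigma)\le\tr((I-\widehat\Pi)\widehat\Sigma)\le\tr((I-\Pi)\widehat\Sigma)\le(1+\eps)\tr((I-\Pi)\Sigma).
\]

\item \underline{Data assimilation.} With observation matrix $H$ and noise covariance $R\succ0$, a gain $K$ leaves the error covariance $P(K,\Sigma)=(I-KH)\Sigma(I-KH)\tp+KRK\tp$. The Kalman gains $K_*$ and $\widehat K$ minimize $P(\cdot,\Sigma)$ and $P(\cdot,\widehat\Sigma)$ in the semidefinite order. Therefore
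\[
P(\widehat K,\Sigma)\preceq P(\widehat K,\widehat\Sigma)\preceq P(K_*,\widehat\Sigma)\preceq(1+\eps)P(K_*,\Sigma)
\]
for all $H$ and $R$ at once, however precise the observations are.
\end{enumerate}

\subsection{Related Estimators and Techniques}

\begin{enumerate}
\item \underline{Normwise guarantees.} Besides \cite{ado}, D\"olz \cite{dolz} estimates asymptotically smooth covariances in a data-sparse multilevel format. Al-Ghattas et al.\ \cite{alghattas1,alghattas2} prove operator-norm bounds for sparse and banded covariance operators. Such bounds imply \eqref{eq:rel} only after $\eps$ is divided by the condition number.

\item \underline{Elliptic fields.} The closest results for ill-conditioned problems assume ellipticity. Harbrecht et al.\ \cite{harbrecht} compress, precondition, and estimate elliptic pseudodifferential covariances in wavelet coordinates. Chen and Sanz-Alonso \cite{chen} consider local precision operators that are isomorphisms $H_0^s\to H^{-s}$, observed at homogeneously scattered points. They estimate the precision matrix $\Omega$ with error $\eps\|\Omega\|_2$ from polylogarithmically many samples, and treat its Cholesky factor similarly. They do not need asymptotic smoothness, but their bounds do not give \eqref{eq:rel}.

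\item \underline{Linear covariance models.} Iterated generalized least squares for these models goes back to Anderson \cite{anderson}. Zwiernik et al.\ \cite{zwiernik} analyze the likelihood when the sample size exceeds the dimension.

\item \underline{Borrowed tools.} We use a decreasing sequence of diagonal shifts as in spectral sparsification \cite{kapralov}, and recursive whitening as in private estimation \cite{kamath}. The truncated mean is that of Catoni and Minsker \cite{catoni,minsker}. Factor width was introduced by Boman et al.\ \cite{boman}. Appendix~\ref{app:mixture} follows the stable-decomposition pattern of additive Schwarz theory \cite{toselli}.
\end{enumerate}

\subsection{Hierarchical Rank Structure as a Linear Model}\label{sec:hmat}

Let $r_1,\dots,r_n\in[-1,1)^d$ be distinct. As in \cite{ado,bebendorf}, bisect the cube recursively into $L$ levels of boxes, and let $p$ be the largest number of points in a box of level $L$. Two boxes $B,B'$ of the same level are \emph{admissible} if $\diam B\le\eta\dist(B,B')$. The block tree subdivides pairs of boxes until they are admissible or reach level $L$. Its leaves partition an $n\times n$ matrix into blocks.

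Let $\cS_k$ be the space of symmetric matrices whose block on each leaf of level less than $L$ has the form $[f(r_i,r_j)]$, with $f$ a polynomial of degree less than $k$ in each of its two arguments. Blocks of level $L$ are unrestricted. HCov is the Frobenius-orthogonal projection of the sample covariance onto $\cS_k$. We will use only one structural feature of this space.

\begin{definition}
A \emph{linear model} is a space $\cS$ of symmetric $n\times n$ matrices that contains the diagonal matrices. Its \emph{column dimension} is $q:=\max_j\dim\{Se_j:S\in\cS\}$.
\end{definition}

\section{A Reweighted $\cH$-Matrix Covariance Estimator}

\subsection{Problem Formulation}

We observe $m$ independent copies of a centered random vector $X\in\R^n$ with covariance $C$. Our first assumption is the smoothness condition of \cite{ado} on the cube, with normalized variances. It allows a nugget term on the diagonal.

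\begin{assumption}\label{as:smooth}
We have $C(i,i)\le1$, and $C(i,j)=\cC(r_i,r_j)$ for $i\ne j$. The kernel $\cC$ is symmetric and smooth off the diagonal, and there are known $c,\gamma\ge1$ such that
\[
|\partial_x^\alpha\cC(x,y)|\le c\,|\alpha|!\,\gamma^{|\alpha|}\,\|x-y\|_2^{-|\alpha|}
\]
for all multi-indices $\alpha$ and all $x\neq y$ in $[-1,1)^d$.
\end{assumption}

\begin{assumption}\label{as:moment}
There is a known $\beta\ge1$ such that $\var[X\tp AX]\le\beta\tr(ACAC)$ for all symmetric $A$.
\end{assumption}

Gaussian vectors satisfy Assumption~\ref{as:moment} with $\beta=2$. Smoothness enters only through the next lemma, whose approximation bound is standard \cite{ado,bebendorf}.

\begin{lemma}\label{lem:model}
Under Assumption~\ref{as:smooth}, with $\eta=(\gamma\sqrt d)^{-1}$, the space $\cS_k$ is a linear model with $q\lesssim_{\gamma,d}Lk^d+p$, and $\dist_\frob(C,\cS_k)\le2cn2^{-k}$.
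\end{lemma}
\begin{proof} See Appendix~\ref{app:lemmas}. \end{proof}

\subsection{Two Measures of Difficulty}

Fix a linear model $\cS$. For $W\succ0$, let $P_W$ be the Frobenius-orthogonal projection onto the whitened model $\cS_W:=W^{-1/2}\cS W^{-1/2}$.

\begin{definition}
Given an orthonormal basis $\{B_a\}$ of $\cS_W$, define the \emph{leverage matrix} and the \emph{leverages}
\[
\Lambda(W):=\sum_aB_a^2,\qquad\lev(W):=\|\Lambda(W)\|_2,\qquad\lev^*_\lambda(C):=\sup_{t\ge\lambda}\lev(C_t).
\]
\end{definition}

The matrix $\Lambda(W)$ does not depend on the basis or on the scale of $W$. Its trace is $\dim\cS$, so it describes how the parameters of the model are distributed over the directions of $\R^n$. Our second measure does not refer to $\cS$.

\begin{definition}
Let $\cF_s$ be the cone of finite sums $\sum_jf_jf_j\tp$ in which each vector $f_j$ has at most $s$ nonzero entries. The \emph{stencil number} of $\Sigma\succ0$ is
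\[
\chi(\Sigma):=\min\{sK:\ F\preceq\Sigma^{-1}\preceq KF\text{ for some }F\in\cF_s\}.
\]
\end{definition}

The elements of $\cF_s$ are the matrices of factor width at most $s$ \cite{boman}. They can be dense, because a stencil $f_j$ may join distant points and the number of stencils is unlimited.

\begin{lemma}\label{lem:chi}
Let $\Sigma\succ0$ have condition number $\kappa(\Sigma)$.
\begin{enumerate}
\item[(a)] $\chi(\Sigma)\le\min\{n,\kappa(\Sigma)\}$, and $\chi(D\Sigma D)=\chi(\Sigma)$ for every invertible diagonal $D$.
\item[(b)] If $\Sigma'$ is within a factor $K$ of $\Sigma$, then $\chi(\Sigma')\le K\chi(\Sigma)$.
\item[(c)] Let $U\in\R^{n\times r}$. If $G\succ0$ and $G^{-1}\in\cF_s$, then $(G+UU\tp)^{-1}\in\cF_{(r+1)s}$. Consequently $\chi(\Sigma+UU\tp)\le(r+1)\chi(\Sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:lemmas}. \end{proof}

The next lemma links the two measures. Write $Q(W):=W^{1/2}\Lambda(W)W^{1/2}$.

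\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(a)] If $0\prec W\preceq\Sigma$, then $Q(W)\preceq q\,\chi(\Sigma)\,\Sigma$. In particular, $\lev(\Sigma)\le q\,\chi(\Sigma)$.
\item[(b)] If $0\prec\Sigma\preceq W\preceq K\Sigma$, then $Q(W)\preceq K^2\lev(\Sigma)\,\Sigma$. In particular, matrices within a factor $K$ have leverages within a factor $K^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give $\cS$ the norm $|S|_W:=\|W^{-1/2}SW^{-1/2}\|_\frob$, for which the matrices $W^{1/2}B_aW^{1/2}$ are an orthonormal basis. Then $u\tp Q(W)u$ is the squared Hilbert--Schmidt norm of the map
\[
T_u:(\cS,|\cdot|_W)\to(\R^n,\|\cdot\|_{W^{-1}}),\qquad S\mapsto Su .
\]

(a) Choose $F=\sum_jf_jf_j\tp\in\cF_s$ with $F\preceq\Sigma^{-1}\preceq KF$ and $sK=\chi(\Sigma)$. The space $V_j:=\{Sf_j:S\in\cS\}$ has dimension at most $sq$; give it the norm $\|\cdot\|_{W^{-1}}$. With $c_j:=f_j\tp F^{-1}u$ we have $u=\sum_jc_jf_j$. Thus $T_u$ is the composition of
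\[
S\mapsto(Sf_j)_j\in\bigoplus_jV_j\qquad\text{and}\qquad(y_j)_j\mapsto\sum_jc_jy_j .
\]
The first map is a contraction, because $F\preceq W^{-1}$ gives $\sum_j\|Sf_j\|_{W^{-1}}^2=\tr(W^{-1}SFS)\le|S|_W^2$. The second has squared Hilbert--Schmidt norm
\[
\sum_jc_j^2\dim V_j\le sq\,u\tp F^{-1}u\le sqK\,u\tp\Sigma u .
\]

(b) We have $|S|_W\ge K^{-1}|S|_\Sigma$ and $\|y\|_{W^{-1}}\le\|y\|_{\Sigma^{-1}}$. Changing both norms in $T_u$ gives $Q(W)\preceq K^2Q(\Sigma)\preceq K^2\lev(\Sigma)\Sigma$. The last claim follows from $\Sigma\preceq W$ and scale invariance.
\end{proof}

\subsection{Estimation Algorithm}

RelCov (Algorithm~\ref{alg}) maintains an upper bound $W$ on $C+tI$ while $t$ is repeatedly halved. Each round whitens a fresh batch of samples with $W$, projects their outer products onto the whitened model, and averages them. It then adds an error allowance shaped by the leverage matrix, so that the result is again an upper bound. The average is truncated by the function
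\[
\psi(x):=\operatorname{sign}(x)\log(1+|x|+x^2/2),
\]
which acts on a symmetric matrix through its eigenvalues. For $\cS=\cS_k$, the first round reduces to HCov if the truncation, the allowance, and the shift are omitted.

\begin{algorithm}
\caption{RelCov (relative-accuracy covariance estimator).}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} samples $X_1,\dots,X_m$, linear model $\cS$, bound $M\ge\|C\|_2$, floor $\lambda\in(0,M]$, moment constant $\beta$, tolerances $\eps,\delta\in(0,1)$.
\STATE \textbf{output:} lower and upper confidence matrices $C^-,C^+$ for $C_\lambda$.
\STATE $T\leftarrow\lceil\log_2(2M/\lambda)\rceil$, \ $b\leftarrow\lfloor m/T\rfloor$, \ $\omega\leftarrow\log(2nT/\delta)$, \ $\theta\leftarrow48\omega/(\eps b)$.
\STATE $t_j\leftarrow2^{T-j}\lambda$ for $j=0,\dots,T$, \ and $W_0^+\leftarrow2t_0I$.
\FOR{$j=1,\dots,T$}
\STATE $W\leftarrow W_{j-1}^+$. Report failure unless $W\succ0$.
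\STATE $Y_i\leftarrow P_W(W^{-1/2}X_iX_i\tp W^{-1/2})$ for $(j-1)b<i\le jb$.
\STATE $Z\leftarrow(b\theta)^{-1}\sum_i\psi(\theta Y_i)$.
\STATE $E\leftarrow\frac{\theta\beta}{2}\Lambda(W)+\frac{\eps}{16}I$.
\STATE $W_j^\pm\leftarrow W^{1/2}(Z\pm E)W^{1/2}+t_jI$.
\ENDFOR
\RETURN $C^\pm:=W_T^\pm$.
\end{algorithmic}
\end{algorithm}

Since $\dim\cS\le nq$, each round consists of dense linear algebra of size polynomial in $n$ and $b$.

\subsection{Error Analysis}

\begin{theorem}\label{thm:main}
Let $\cS$ be a linear model of column dimension $q$, and use the notation of Algorithm~\ref{alg}. Suppose that Assumption~\ref{as:moment} holds, that $\dist_\frob(C,\cS)\le\eps\lambda/48$, and that $b\ge48^2\omega/\eps^2$. Put
\[
\sigma:=\min\{\lev_\lambda^*(C),\ q\,\chi(C_\lambda)\}.
\]
With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] $C^-\preceq C_\lambda\preceq C^+$.
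\item[(b)] If $b\ge48^2\beta\sigma\omega/\eps^2$, then $C^+-C^-\preceq\eps C_\lambda$. In particular, $C_\lambda\preceq C^+\preceq(1+\eps)C_\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{corollary}\label{cor:smooth}
Let Assumptions~\ref{as:smooth} and~\ref{as:moment} hold, let the points be separated by at least $h_0\le1$, and let $\lambda\le1$. For $k$ and $L$ chosen from the known parameters, RelCov with $\cS=\cS_k$ satisfies $C_\lambda\preceq C^+\preceq(1+\eps)C_\lambda$ with probability at least $1-\delta$ once
\[
m\gtrsim_{c,\gamma,d}\frac{\beta\,\chi(C_\lambda)}{\eps^2}\,\log^{d+3}\!\Big(\frac{2n}{h_0\lambda\eps\delta}\Big).
\]
\end{corollary}
\begin{proof}
Take $M=n$, $k=\lceil\log_2(96cn/(\eps\lambda))\rceil$, and $L\lesssim_d\log(2/h_0)$ large enough that $p=1$. Apply Lemma~\ref{lem:model} and Theorem~\ref{thm:main}.
\end{proof}

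Three features of these bounds deserve comment.
\begin{itemize}
\item \underline{Adaptivity.} The algorithm is not given $\sigma$, the stencils, or any lengthscale. The stencils appear only in the analysis.
\item \underline{Certification.} Part (a) holds whatever the value of $\sigma$. On that event $C^+$ is positive definite and underestimates no variance, and the accuracy attained can be read from $C^+-C^-$.
\item \underline{Output format.} The matrix $C^+$ need not belong to $\cS$. However, under (a) and (b), the semidefinite feasibility problem $C^--\eps\lambda I\preceq S\preceq C^++\eps\lambda I$, $S\in\cS$, is solved by the projection of $C_\lambda$ onto $\cS$, and every solution is $2\eps$-accurate. For $\eps<1/2$ this yields a positive definite $\cH$-matrix in the format of HCov.
\end{itemize}

\section{Lower Bounds}

In this section the data are Gaussian. We first show that the leverage is the right measure of difficulty at each individual covariance. Given $C\succeq0$ and $0<\lambda\le M$ with $\|C\|_2\le M$, define the neighborhood
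\[
\cN(C):=\{C_t+\Delta:\ \lambda\le t\le M,\ \Delta\in\cS,\ -\tfrac12C_t\preceq\Delta\preceq\tfrac12C_t\}.
\]
Let $m^*(C)$ be the least $m$ for which some estimator has the following property: for every $C'\in\cN(C)$, given $m$ samples with covariance $C'$, it is $\eps$-accurate for $C'_\lambda$ with probability at least $1/2$. The estimator may depend on $C$.

\begin{theorem}\label{thm:instance}
Let $\eps\le1/192$, $\dist_\frob(C,\cS)\le\eps\lambda/48$, and $T=\lceil\log_2(2M/\lambda)\rceil$. With universal constants,
\[
\frac{\lev_\lambda^*(C)}{\eps^2\log(en)}\ \lesssim\ m^*(C)\ \lesssim\ \frac{\lev^*_\lambda(C)\,T\log(2nT)}{\eps^2}.
\]
The upper bound is attained by RelCov, which does not depend on $C$.
\end{theorem}

The perturbations in $\cN(C)$ respect the format, but need not satisfy Assumption~\ref{as:smooth}. The next bound stays within that assumption. Its hard instances are fields whose spatial average is nearly fixed.

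\begin{theorem}\label{thm:conservation}
Let $3\le\kappa\le n$, $\eps\le1/192$, and $0\le\lambda\le1/(2n)$, and fix any points. Suppose that an estimator is $\eps$-accurate for $C_\lambda$ with probability at least $1/2$ whenever $C$ satisfies Assumption~\ref{as:smooth} with $c=\gamma=1$ and $\kappa(C)\le\kappa$. Then $m\gtrsim\kappa/\eps^2$.
\end{theorem}

Since $\chi(C_\lambda)\le\kappa(C)$, Corollary~\ref{cor:smooth} is minimax optimal up to logarithms, both in the stencil number and in the condition number. Taking $\kappa=n$ shows that asymptotic smoothness does not by itself reduce the order of the sample size needed for \eqref{eq:rel}.

Finally, an estimator has to depend nonlinearly on the sample covariance $\widetilde C_m:=m^{-1}\sum_iX_iX_i\tp$.

\begin{theorem}\label{thm:linear}
Let $n$ be sufficiently large, let $m<n$, and let $\cL$ be any linear map on symmetric matrices. There is a matrix $C\succeq n^{-10}I$ satisfying Assumption~\ref{as:smooth} with $c=\gamma=1$, and with $\chi(C_t)\le2$ for all $t\ge0$, such that $\cL(\widetilde C_m)$ fails to be $\frac12$-accurate for $C$ with probability greater than $1/200$.
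\end{theorem}

On a uniform grid, Corollary~\ref{cor:smooth} with $\lambda=n^{-10}/4$, $\eps=1/5$, and $\delta=1/200$ handles this whole class with $\cO(\log^{d+3}n)$ samples. The three theorems are proved in Appendix~\ref{app:lower}.

\section{Superpositions of Lengthscales}

The experiments in \cite{ado} favor hierarchical estimators when short and long waves are superimposed. We now bound the stencil number when arbitrarily many lengthscales are present. For $\rho\in(0,\infty]$, let $G_\rho$ be the matrix with entries $\exp(-\|r_i-r_j\|_2^2/(2\rho^2))$. A \emph{Gaussian scale mixture} is a matrix
\[
C^\mu:=\int G_\rho\,d\mu(\rho),
\]
where $\mu$ is a positive measure of finite total mass $|\mu|$. Examples are Mat\'ern kernels of any smoothness, powered exponential and rational quadratic kernels, and all sums of these.

If $|\mu|\le1$, then Assumption~\ref{as:smooth} holds with $c=1$ and $\gamma=2\sqrt d$. Indeed, for $z\in\R^d$ and complex $w$ with $|w_i|\le\|z\|_2/(2\sqrt d)$, the sum $\sum_i(z_i+w_i)^2$ has nonnegative real part. Every Gaussian is therefore bounded by $1$ on this polydisc, and Cauchy's estimate applies.

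\begin{theorem}\label{thm:mixture}
Let $t>0$ and $\ell:=\log(2n+n|\mu|/t)$.
\begin{enumerate}
\item[(a)] For arbitrary points, if $\mu$ is supported in $[\rho_0,A\rho_0]$ with $\rho_0>0$, then $\chi(C^\mu+tI)\lesssim_dA^{2d}\ell^{5d/2}$.
\item[(b)] If the points form a uniform grid of size $n=N^d$, then $\chi(C^\mu+tI)\lesssim_d\ell^{\cO(d)}$ for every $\mu$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:mixture}. \end{proof}

Combining Theorem~\ref{thm:mixture}(b), Lemma~\ref{lem:chi}, and Corollary~\ref{cor:smooth} gives the following.

\begin{corollary}\label{cor:mixture}
Let Assumptions~\ref{as:smooth} and~\ref{as:moment} hold on a uniform grid, and let $\lambda\le1$. Suppose that $C_\lambda$ is within a factor $K$ of
\[
D(C^\mu+tI)D+UU\tp
\]
for some $|\mu|\le1$, $t\ge\lambda$, invertible diagonal $D$, and $U\in\R^{n\times r}$, none of which is known. Then RelCov satisfies $C_\lambda\preceq C^+\preceq(1+\eps)C_\lambda$ with probability at least $1-\delta$ once
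\[
m\gtrsim_{c,\gamma,d}\frac{\beta K(r+1)}{\eps^2}\log^{\cO(d)}\!\Big(\frac{2n}{\lambda\eps\delta}\Big).
\]
\end{corollary}

The tidal covariance of \cite{ado}, a Gaussian kernel plus a cosine, is the case $K=1$, $r=2$, with $\mu$ a point mass.

\section{Conclusions}

Within the hierarchical format of \cite{ado}, the leverage determines the number of Gaussian samples needed for relative accuracy, up to logarithms and in the sense of Theorem~\ref{thm:instance}. One estimator attains this number at every covariance. Superpositions of isotropic lengthscales on a grid cost only polylogarithmically many samples, whereas a single approximate conservation law can cost order $n$.

Two questions remain open here. One is whether the reweighted projections can be computed in near-linear time. The other is whether Theorem~\ref{thm:mixture}(b) holds, uniformly in $\mu$, on arbitrary point sets.

\begin{thebibliography}{99}
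\bibitem{alghattas1} O. Al-Ghattas, J. Chen, D. Sanz-Alonso, and N. Waniorek. Covariance operator estimation: sparsity, lengthscale, and ensemble Kalman filters. \emph{Bernoulli}, 31, 2025.
\bibitem{alghattas2} O. Al-Ghattas, J. Chen, D. Sanz-Alonso, and N. Waniorek. Optimal estimation of structured covariance operators. arXiv:2408.02109.
\bibitem{anderson} T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.}, 1, 1973.
\bibitem{ado} R. Armstrong, A. Damle, and S. E. Otto. Estimating hierarchically rank structured covariance matrices. arXiv:2609.09944.
\bibitem{bebendorf} M. Bebendorf. \emph{Hierarchical Matrices}. Springer, 2008.
\bibitem{boman} E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. \emph{Linear Algebra Appl.}, 405, 2005.
\bibitem{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
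\bibitem{chen} J. Chen and D. Sanz-Alonso. Precision and Cholesky factor estimation for Gaussian processes. arXiv:2412.08820.
\bibitem{dolz} J. D\"olz. Data sparse multilevel covariance estimation in optimal complexity. arXiv:2301.11992.
\bibitem{harbrecht} H. Harbrecht, L. Herrmann, K. Kirchner, and C. Schwab. Multilevel approximation of Gaussian random fields: covariance compression, estimation and spatial prediction. arXiv:2103.04424.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{kamath} G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.
\bibitem{kapralov} M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In \emph{FOCS}, 2014.
\bibitem{minsker} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46, 2018.
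\bibitem{schoenberg} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39, 1938.
\bibitem{toselli} A. Toselli and O. Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{wainwright} M. J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem{zwiernik} P. Zwiernik, C. Uhler, and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. R. Stat. Soc. B}, 79, 2017.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:model} and~\ref{lem:chi}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Diagonal entries lie in leaves of level $L$, so $\cS_k$ contains the diagonal matrices. The parent of a leaf $(B,B')$ is inadmissible, which gives $\dist(B,B')\lesssim(1+\eta^{-1})\diam B$. Hence a column meets $\cO_{\gamma,d}(1)$ leaves on each level. Each contributes at most $k^d$ dimensions, or $p$ on level $L$. This bounds $q$.

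Let $(B,B')$ be admissible, let $y\in B'$, and let $x_0$ be the center of $B$. By Taylor's theorem and the multinomial identity, the Taylor polynomial of $\cC(\cdot,y)$ of degree $k-1$ at $x_0$ has error at most
\[
c\left(\frac{\gamma\|x-x_0\|_1}{\dist(B,B')}\right)^k\le c\,2^{-k},\qquad x\in B .
\]
Let $A$ be the corresponding $n_1\times n_2$ block of $C$, and let $\Pi,\Pi'$ project orthogonally onto polynomials of degree less than $k$ on the points of $B,B'$. Using symmetry of $\cC$ for the second term,
\[
\|A-\Pi A\Pi'\|_\frob\le\|(I-\Pi)A\|_\frob+\|A(I-\Pi')\|_\frob\le2c\,2^{-k}\sqrt{n_1n_2}.
\]
Square this and sum over the leaves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
For (a), take $F=\Sigma^{-1}$ or $F=I/\|\Sigma\|_2$, and note that diagonal scaling preserves supports. Part (b) is immediate from the definition.

For (c), write $G^{-1}=A\tp A$, where each row of $A$ has at most $s$ nonzero entries. Set $V=\left[\begin{smallmatrix}AU\\ I\end{smallmatrix}\right]$ and $w=\left[\begin{smallmatrix}Av\\0\end{smallmatrix}\right]$. Then
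\[
v\tp(G+UU\tp)^{-1}v=\min_z\big(\|A(v-Uz)\|_2^2+\|z\|_2^2\big)=\min_z\|w-Vz\|_2^2=\frac{\det([V\ w]\tp[V\ w])}{\det(V\tp V)} .
\]
By the Cauchy--Binet formula, the numerator is the sum of the squared $(r+1)\times(r+1)$ minors of $[V\ w]$. Each minor is a linear function of at most $r+1$ entries of $Av$, hence of at most $(r+1)s$ entries of $v$. Finally, $\Sigma\preceq G\preceq K\Sigma$ implies $\Sigma+UU\tp\preceq G+UU\tp\preceq K(\Sigma+UU\tp)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma is the argument of \cite[Lemma 3.1]{minsker}, except that the second moment is kept as a matrix instead of being replaced by its norm.

\begin{lemma}\label{lem:catoni}
Let $Y_1,\dots,Y_b$ be independent copies of a symmetric $n\times n$ random matrix $Y$ with finite second moments, and let $\theta,\omega>0$. With probability at least $1-2ne^{-\omega}$, the matrix $Z=(b\theta)^{-1}\sum_i\psi(\theta Y_i)$ satisfies
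\[
\pm(Z-\E Y)\preceq\frac\theta2\E Y^2+\frac{\omega}{b\theta}I .
\]
\end{lemma}

\begin{proof}
For all real $x$ we have $e^{\psi(x)}\le1+x+x^2/2$. Operator monotonicity of the logarithm and $\log(1+x)\le x$ give $\log\E e^{\psi(\theta Y)}\preceq V:=\theta\E Y+\frac{\theta^2}2\E Y^2$. Lieb's theorem implies $\E\tr e^{H+A}\le\tr e^{H+\log\E e^A}$ for fixed symmetric $H$ and random symmetric $A$ \cite[Corollary 3.3]{tropp}. Applying this to one summand at a time,
\[
\E\tr\exp\Big(\sum_i\psi(\theta Y_i)-bV\Big)\le n .
\]
By Markov's inequality, $\sum_i\psi(\theta Y_i)\preceq bV+\omega I$ except with probability $ne^{-\omega}$. Since $\psi$ is odd, the same argument for $-Y$ gives the other sign.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Under the hypotheses of Theorem~\ref{thm:main}, condition on the first $j-1$ batches and suppose that $W=W_{j-1}^+\succeq C_\lambda$. Then $W_j^-\preceq C_{t_j}\preceq W_j^+$ with probability at least $1-\delta/T$.
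\end{lemma}

\begin{proof}
Put $A=W^{-1/2}CW^{-1/2}$, so that $0\preceq A\preceq I$, and let $Y$ be one of the $Y_i$. We have $\E Y=P_WA$. Because $W\succeq\lambda I$,
\[
\|\E Y-A\|_2\le\dist_\frob(A,\cS_W)\le\lambda^{-1}\dist_\frob(C,\cS)\le\eps/48 .
\]
In particular $(\E Y)^2\preceq2I$.

For $B\in\cS_W$ we have $\tr(BY)=X\tp W^{-1/2}BW^{-1/2}X$. Assumption~\ref{as:moment} therefore gives
\[
\var[\tr(BY)]\le\beta\tr(BABA)\le\beta\|B\|_\frob^2 .
\]
Choose an orthonormal basis $\{B_a\}$ of $\cS_W$ in which the coordinates of $Y$ are uncorrelated. Then
\[
\E(Y-\E Y)^2=\sum_a\var[\tr(B_aY)]\,B_a^2\preceq\beta\Lambda(W).
\]
Now apply Lemma~\ref{lem:catoni}, noting that $\omega/(b\theta)=\eps/48$ and $\theta\le\eps/48$. With probability at least $1-\delta/T$,
\[
\pm(Z-A)\preceq\frac{\theta\beta}2\Lambda(W)+\Big(\theta+\frac{\eps}{48}+\frac{\eps}{48}\Big)I\preceq E .
\]
Multiply by $W^{1/2}$ on both sides and add $t_jI$.
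\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $t_0\ge M$, we have $C_{t_0}\preceq W_0^+\preceq2C_{t_0}$. By Lemma~\ref{lem:round} and induction, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
W_j^-\preceq C_{t_j}\preceq W_j^+\qquad(1\le j\le T).
\end{equation}
The case $j=T$ is (a). The remainder of the proof is deterministic on this event.

Define $\Gamma_j:=C_{t_j}$ if $\sigma=\lev^*_\lambda(C)$, and $\Gamma_j:=(t_j/\lambda)C_\lambda$ otherwise. In both cases
\[
C_{t_j}\preceq\Gamma_j,\qquad\Gamma_{j-1}\preceq2\Gamma_j,\qquad\Gamma_T=C_\lambda .
\]
Moreover,
\begin{equation}\label{eq:env}
Q(W)\preceq4\sigma\Gamma_j\quad\text{whenever}\quad C_{t_j}\preceq W\preceq2\Gamma_j .
\end{equation}
This follows from Lemma~\ref{lem:key}(b) in the first case, and from Lemma~\ref{lem:key}(a) with $\Sigma=2\Gamma_j$ in the second.

We show by induction that $W_j^+\preceq2\Gamma_j$, which holds for $j=0$. The hypothesis of (b) says that $\theta\beta\sigma\le\eps/48$. If $W_{j-1}^+\preceq2\Gamma_{j-1}$, then \eqref{eq:env} gives
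\[
W_j^+-W_j^-=\theta\beta\,Q(W_{j-1}^+)+\frac\eps8W_{j-1}^+\preceq\Big(\frac\eps{12}+\frac\eps4\Big)\Gamma_{j-1}\preceq\eps\Gamma_j .
\]
By \eqref{eq:good}, $W_j^+\preceq C_{t_j}+\eps\Gamma_j\preceq2\Gamma_j$, which completes the induction. At $j=T$, the last display is (b).
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:fano}
Let $\Sigma\succ0$, $\Sigma\succeq\lambda I\succeq0$, and $\eps\le1/192$. Let $\mathcal E$ be a space of symmetric matrices, of dimension $k\ge1$, on which $\|B\|_2\ge s\|B\|_\frob$ with $s>0$. Suppose that an estimator is $\eps$-accurate for $C'_\lambda$ with probability at least $1/2$ for every Gaussian covariance $C'=\Sigma^{1/2}(I+B)\Sigma^{1/2}$ with $B\in\mathcal E$ and $\|B\|_2\le1/2$. Then $m\ge10^{-4}ks^2/\eps^2$.
\end{lemma}

\begin{proof}
By comparison of volumes, the spectral-norm ball of radius $96\eps\le1/2$ in $\mathcal E$ contains $16^k$ matrices at mutual distance at least $6\eps$. Each corresponding $C'$ satisfies $C'_\lambda\preceq\frac52\Sigma$. An $\eps$-accurate estimate $\widehat C$ thus obeys $\|\Sigma^{-1/2}(\widehat C-C'_\lambda)\Sigma^{-1/2}\|_2\le\frac52\eps$, and it identifies $B$.

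Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback--Leibler divergence of $N(0,C')$ from $N(0,\Sigma)$ is at most $\frac12\|B\|_\frob^2\le(96\eps)^2/(2s^2)$. Fano's inequality \cite[Chapter 15]{wainwright} gives
\[
m\,\frac{(96\eps)^2}{2s^2}+\log2\ge\frac12\log16^k=2k\log 2,
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Let $C'=C_t+\Delta\in\cN(C)$. It has the same distance from $\cS$ as $C$, and $\|C'\|_2\le3M$. For every $t'\ge\lambda$, the matrix $C'_{t'}$ is within a factor $3$ of $C_{t+t'}$. Lemma~\ref{lem:key}(b) gives $\lev^*_\lambda(C')\le9\lev_\lambda^*(C)$. All leverages are at least $\dim\cS/n\ge1$. The upper bound now follows from Theorem~\ref{thm:main} with $\beta=2$, $\delta=1/2$, and norm bound $3M$.

For $t\ge M$, the matrix $C_t$ is within a factor $2$ of $C_M$. Hence some $t\in[\lambda,M]$ has $\lev(C_t)\ge\lev_\lambda^*(C)/5$. Put $\Sigma=C_t$, and let $u$ be a unit leading eigenvector of $\Lambda(\Sigma)$. The map $B\mapsto Bu$ on $\cS_\Sigma$ has at most $n$ nonzero singular values $s_1\ge s_2\ge\cdots$, and $\sum_is_i^2=\lev(\Sigma)$. Since $\sum_{k\le n}1/k\le\log(en)$, there is a $k$ with
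\[
ks_k^2\ge\lev(\Sigma)/\log(en).
\]
On the span of the first $k$ right singular vectors, $\|B\|_2\ge\|Bu\|_2\ge s_k\|B\|_\frob$. Apply Lemma~\ref{lem:fano} to this span.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conservation}]
Let $u=n^{-1/2}\mathbf1$, $a=\kappa/3$, and $\Sigma_0=I-(1-1/a)uu\tp$. For a diagonal matrix $D$ of trace zero, $u\tp Du=0$ and $\|Du\|_2^2=\|D\|_\frob^2/n$. Therefore $B=\Sigma_0^{-1/2}D\Sigma_0^{-1/2}$ satisfies
\[
\|Bu\|_2^2=\frac an\|D\|_\frob^2,\qquad\|B\|_\frob^2=\|D\|_\frob^2+2(a-1)\|Du\|_2^2\le3\|D\|_\frob^2 .
\]
Apply Lemma~\ref{lem:fano} to the space of these $B$, with $\Sigma=\frac23\Sigma_0$, $k=n-1$, and $s^2=a/(3n)$. Each covariance in that lemma lies between $\frac13\Sigma_0$ and $\Sigma_0$, so it has variances at most $1$ and condition number at most $\kappa$. Its off-diagonal entries are all equal, so Assumption~\ref{as:smooth} holds with a constant kernel. Since $ks^2\ge\kappa/18$, the proof is complete.
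\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Put $\nu=n^{-10}$. Consider the diagonal matrices with diagonal entries in $\{\nu,1\}$, together with $C^\star=\frac12\mathbf1\mathbf1\tp+\nu I$. All have the stated properties, by Lemma~\ref{lem:chi}. Suppose that $\cL(\widetilde C_m)$ is $\frac12$-accurate with probability at least $199/200$ for each of them.

For fixed $x,y$, the variable $\zeta=x\tp\cL(\widetilde C_m)y$ is a quadratic polynomial in Gaussian variables, so $\E\zeta^4\le81(\E\zeta^2)^2$ \cite[Theorem 5.10]{janson}. By the Paley--Zygmund inequality, $\zeta^2\ge\frac14\E\zeta^2$ with probability at least $1/144$. On the event of accuracy, $|\zeta|\le\frac32\|x\|_C\|y\|_C$. The two events intersect, so
\begin{equation}\label{eq:pz}
\E\zeta^2\le9\|x\|_C^2\|y\|_C^2 .
\end{equation}

Write $\cL(S)_{ab}=\tr(A^{ab}S)$ with $A^{ab}$ symmetric. For diagonal $C$, the variance of this entry is $\frac2m\sum_{i,j}(A_{ij}^{ab})^2C_{ii}C_{jj}$, and it is at most $9C_{aa}C_{bb}$. If the multisets $\{i,j\}$ and $\{a,b\}$ differ, some index occurs more often in the second. Giving that index variance $\nu$ and all others variance $1$ shows that $|A_{ij}^{ab}|\le3\sqrt{n\nu}$. Consequently there is a symmetric matrix $H$ such that, for all $S$,
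\begin{equation}\label{eq:mask}
|\cL(S)_{ab}-H_{ab}S_{ab}|\le3n^{-5/2}\max_{i,j}|S_{ij}| .
\end{equation}

Next use $\E\zeta=x\tp\cL(C)y$. Taking $C=I$ in \eqref{eq:pz} gives $H_{aa}=\cO(1)$. Taking $C=C^\star$, $x=e_a-e_{a'}$, and $y=e_b$ gives $|\cL(C^\star)_{ab}-\cL(C^\star)_{a'b}|\le3\sqrt{2\nu}$. With \eqref{eq:mask} and symmetry, we obtain $H_{ab}=H_{11}+\cO(n^{-5/2})$ for all $a,b$.

Finally let $C=I$. With probability at least $1/2$ we have $\tr\widetilde C_m\le2n$, and then $\|\cL(\widetilde C_m)-H_{11}\widetilde C_m\|_2=\cO(n^{-1/2})$. Since $\widetilde C_m$ is singular, this is incompatible with $\cL(\widetilde C_m)\succeq\frac12I$ for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}

Hidden constants in this appendix depend only on $d$. The letter $J$ denotes an integer with $J\ge c_d\log(2n+n|\mu|/t)$, where $c_d$ is sufficiently large. We first treat a bounded range of lengthscales by localizing in space. We then reduce a general mixture to that case by localizing in frequency.

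\begin{lemma}\label{lem:rank}
Suppose that $\mu$ is supported in $[\rho_0,\infty]$ and that the points lie in a ball of radius $B\rho_0$. Then $UU\tp\preceq C^\mu\preceq UU\tp+tI$ for some $U$ with $\cO((B^2+J)^d)$ columns.
\end{lemma}

\begin{proof}
The entries of $G_\rho$ have the form $e^{-z}$ with $z=\|r_i-r_j\|_2^2/(2\rho^2)\in[0,2B^2]$. The first $k=\lceil4eB^2\rceil+J$ terms of the exponential series have error at most $z^k/k!\le2^{-k}$. Integrating in $\rho$, we find that $C^\mu$ is within $n|\mu|2^{-k}\le t$ in spectral norm of a matrix whose columns are polynomials of degree less than $2k$. Thus at most $(2k)^d$ eigenvalues of $C^\mu$ exceed $t$. Let $UU\tp$ be the corresponding part of its spectral decomposition.
\end{proof}

\begin{lemma}\label{lem:window}
Suppose that $\mu$ is supported in $(0,A]$, and let $\Sigma=C^\mu+tI$. Every $u\in\R^n$ can be written as $u=\int_{\R^d}u_z\,dz$, where $u_z$ is supported on $I_z:=\{i:\|r_i-z\|_2\le AJ\}$ and
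\[
\int\|u_z\|_\Sigma^2\,dz\lesssim(A\sqrt J)^{-d}\|u\|_\Sigma^2 .
\]
\end{lemma}

\begin{proof}
Put $w=A\sqrt J$. Let $\phi_0$ be the multiple of $e^{-\|x\|_2^2/w^2}$ with unit $L^2$ norm, and let $\phi$ be its restriction to $\|x\|_2\le AJ$. Then $\|\phi-\phi_0\|_{L^2}\lesssim e^{-J/2}$, $\int\phi\gtrsim w^{d/2}$, and
\[
\int\phi_0(r_i-z)\phi_0(r_j-z)\,dz=G_w(i,j).
\]
With $D_z=\diag(\phi(r_i-z))$, and $\circ$ denoting the entrywise product, it follows that
\[
\int D_z\Sigma D_z\,dz\preceq tI+C^\mu\circ G_w+\cO(n|\mu|e^{-J/2})I .
\]

The kernels of $G_\rho$ and $G_\rho\circ G_w$ have spectral measures $N(0,\rho^{-2}I)$ and $N(0,(\rho^{-2}+w^{-2})I)$. For $\rho\le A$, the density of the second with respect to the first is at most $\exp(\rho^2\|\xi\|_2^2/(2J))$. This is less than $2$ when $\rho^2\|\xi\|_2^2\le J$, and the second measure gives mass $\cO(e^{-J/8})$ to the remaining frequencies. Hence
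\[
G_\rho\circ G_w\preceq2G_\rho+\cO(ne^{-J/8})I .
\]
By the choice of $J$, we conclude that $\int D_z\Sigma D_z\,dz\preceq2\Sigma$. Take $u_z=D_zu/\int\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}(a)]
Rescale space so that $\rho_0=1$, and take $J=\lceil c_d\ell\rceil$. Let $\Sigma=C^\mu+tI$. Let $\Theta_z$ be the inverse of $\Sigma(I_z,I_z)$ padded with zeros, and put $\Theta=\int\Theta_z\,dz$. This is a finite sum with positive weights, since there are finitely many index sets. By Lemmas~\ref{lem:rank} and~\ref{lem:chi}(c), each $\Theta_z$ lies between $F_z$ and $2F_z$ for some $F_z\in\cF_s$ with $s\lesssim(AJ)^{2d}$. The same then holds for $\Theta$. It remains to show that $\Theta$ and $\Sigma^{-1}$ are within a factor $\cO(J^{d/2})$.

Given $v$, apply Lemma~\ref{lem:window} to $u=\Sigma^{-1}v$. By the Cauchy--Schwarz inequality,
\[
\|v\|_{\Sigma^{-1}}^2=\int u_z\tp v\,dz\le\int\|u_z\|_\Sigma\|v\|_{\Theta_z}dz\lesssim(A\sqrt J)^{-d/2}\|v\|_{\Sigma^{-1}}\|v\|_\Theta .
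\]
Thus $\Sigma^{-1}\preceq\cO((A\sqrt J)^{-d})\Theta$.

Conversely, fix $z_0$ and let $z$ range over $z_0+4AJ\Z^d$. The corresponding sets of points are at least $2AJ$ apart. On their union, $\Sigma$ differs from its block-diagonal part by at most $n|\mu|e^{-2J^2}\le t$ in norm, and so it is at most twice that part. The padded inverse of any principal submatrix of $\Sigma$ is at most $\Sigma^{-1}$. Therefore $\sum_z\Theta_z\preceq2\Sigma^{-1}$. Integrating over $z_0\in[0,4AJ)^d$ gives $\Theta\preceq2(4AJ)^d\Sigma^{-1}$.
\end{proof}

For part (b), symmetric filters would carry a vector across the boundary of the grid. We therefore need one-sided low-pass filters that are uniformly bounded and have exponentially small error in both the pass band and the stop band.

\begin{lemma}\label{lem:filter}
For integers $J\ge8$ and $h\ge1$, there is a polynomial $\varphi_h$ in $e^{\mathrm i\xi}$, with real coefficients and degree at most $2J^4h$, such that $|\varphi_h|\le9$ and, for $\xi\in[-\pi,\pi]$,
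\[
|1-\varphi_h(\xi)|\le2^{-J}\ \text{ if }|\xi|\le\frac1{4J^2h},\qquad|\varphi_h(\xi)|\le8J2^{-J}\ \text{ if }|\xi|\ge\frac{2\pi}h .
\]
\end{lemma}

\begin{proof}
Put $\alpha=1/(J^2h)$, and define
\[
a(\xi)=\frac1h\sum_{j=0}^{h-1}e^{\mathrm ij\xi},\qquad g(\xi)=\sum_{j\ge0}\alpha(1-\alpha)^je^{\mathrm ij\xi}=\frac{\alpha}{1-(1-\alpha)e^{\mathrm i\xi}} .
\]
We have $|a|\le\min\{1,\pi/(h|\xi|)\}$ and $|1-a^J|\le Jh|\xi|/2$. The identity
\[
|1-(1-\alpha)e^{\mathrm i\xi}|^2=\alpha^2+(1-\alpha)|1-e^{\mathrm i\xi}|^2
\]
gives $|1-g|\le\min\{1,|\xi|/\alpha\}$ and $|g|\le3\alpha/|\xi|$. Let $\tilde g$ consist of the first $J^3h$ terms of $g$, so that $|\tilde g|\le1$ and $|g-\tilde g|\le e^{-J}$. Then $y:=\tilde ga^J$ satisfies
\[
|1-y|\le|1-g|+|g|\,|1-a^J|+e^{-J}\le\min\{1,|\xi|/\alpha\}+2/J .
\]
Set $\varphi_h=1-(1-y)^J$. Its degree is at most $J(J^3h+Jh)\le2J^4h$, and $|\varphi_h|\le1+e^2$. If $|\xi|\le\alpha/4$, then $|1-y|\le1/2$. If $|\xi|\ge2\pi/h$, then $|y|\le2^{-J}$ and $|\varphi_h|=|y|\,|\sum_{j<J}(1-y)^j|\le e^2J2^{-J}$.
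\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}(b)]
The case $\mu=0$ is trivial. Otherwise rescale so that $|\mu|=1$ and the grid is $\{0,\dots,N-1\}^d$. Take $J=\lceil3c_d\ell\rceil$, which is also large enough for measures of mass $n+1$. If $N<8J^4$, the bound $\chi\le n$ suffices. Otherwise let $h_*$ be the largest power of two with $8J^4h_*\le N$.

\medskip\noindent\underline{Removing the longest scales.} By Lemma~\ref{lem:rank}, the part of $C^\mu$ with $\rho>h_*$ lies between $UU\tp$ and $UU\tp+tI$, where $U$ has $\cO(J^{8d})$ columns. By Lemma~\ref{lem:chi}, it is enough to bound $\chi(\Sigma)$ for
\[
\Sigma=tI+\int_{(0,h_*]}G_\rho\,d\mu .
\]
From now on $\mu$ is restricted to $(0,h_*]$.

\medskip\noindent\underline{Symbols.} Extend vectors by zero to $\Z^d$, and let $\widehat u(\xi)=\sum_xu(x)e^{\mathrm ix\cdot\xi}$. Then $u\tp G_\rho u$ is the average of $\widehat G_\rho|\widehat u|^2$ over $[-\pi,\pi]^d$, where by Poisson summation
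\[
\widehat G_\rho(\xi)=\sum_{x\in\Z^d}e^{-\|x\|_2^2/(2\rho^2)}e^{\mathrm ix\cdot\xi}=(2\pi\rho^2)^{d/2}\sum_{j\in\Z^d}e^{-\rho^2\|\xi+2\pi j\|_2^2/2}.
\]
Mixtures have the corresponding mixed symbols, and $I$ has symbol $1$. On $[-\pi,\pi]^d$, these formulas give
\begin{align}
e^{-\rho^2\|\xi\|_2^2/2}\,\widehat G_\rho(0)&\le\widehat G_\rho(\xi)\le\widehat G_\rho(0)\lesssim(1+\rho)^d,\label{eq:s1}\\
\widehat G_\rho(\xi)&\lesssim\rho^de^{-\rho^2\|\xi\|_2^2/2}\qquad(\rho\ge1),\label{eq:s2}\\
\widehat G_{\rho'}(\xi)&\le(\rho'/\rho)^d\,\widehat G_\rho(\xi)\qquad(\rho'\ge\rho).\label{eq:s3}
\end{align}
For the first inequality in \eqref{eq:s1}, pair $j$ with $-j$ and use $\cosh\ge1$.

\medskip\noindent\underline{Envelopes with few scales.} For $h\in\{1,2,4,\dots,2h_*\}$, put $\tau_h=t+\int_{(0,h)}\widehat G_\rho(0)\,d\mu$. Define
\[
\Sigma_h=\tau_hI+\int_{[h,J^3h]}G_\rho\,d\mu+nG_{J^3h}\quad(h\le h_*),\qquad\Sigma_{2h_*}=\tau_{2h_*}I .
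\]
There are at most $J$ values of $h$. By \eqref{eq:s1} and \eqref{eq:s3}, each $\Sigma_h\succeq\Sigma$. By part (a) with $A=J^3$, each $\chi(\Sigma_h)\lesssim J^{9d}$.

Consider the band
\[
\mathcal B_h=\Big\{\xi\in[-\pi,\pi]^d:\ \frac1{4J^2h}<\|\xi\|_\infty<\frac{4\pi}h\Big\},
\]
with the lower restriction omitted when $h=2h_*$. On $\mathcal B_h$, \eqref{eq:s1} gives $\tau_h\lesssim\widehat\Sigma(\xi)$. For $h\le h_*$ we have $J^3h\le N$, so on $\mathcal B_h$, \eqref{eq:s2} gives $n\widehat G_{J^3h}(\xi)\lesssim n^2e^{-J^2/32}\le t$. Consequently
\begin{equation}\label{eq:band}
\widehat\Sigma_h\lesssim\widehat\Sigma\ \text{ on }\mathcal B_h,\qquad\widehat\Sigma_h\lesssim t+n^2\ \text{ everywhere}.
\end{equation}

\medskip\noindent\underline{Splitting a vector of small support.} Suppose that $u$ is supported on a subset of the grid of diameter at most $N/4$. In each coordinate, this set is at least $N/4$ from one of the two faces of the grid. We can therefore choose signs so that, for every $h\le h_*$, multiplication of $\widehat u$ by
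\[
\Phi_h(\xi)=\prod_{i=1}^d\varphi_h(\pm\xi_i)
\]
yields a real vector supported in the grid. Set $\Phi_{1/2}=1$ and $\Phi_{2h_*}=0$, and define $u^h$ by $\widehat{u^h}=(\Phi_{h/2}-\Phi_h)\widehat u$. Then $u=\sum_hu^h$.

By Lemma~\ref{lem:filter}, the multiplier $\Phi_{h/2}-\Phi_h$ is $\cO(1)$ everywhere and $\cO(J2^{-J})$ outside $\mathcal B_h$. Hence \eqref{eq:band} gives
\[
\|u^h\|_{\Sigma_h}^2\lesssim\|u\|_\Sigma^2+J^24^{-J}(t+n^2)\|u\|_2^2\lesssim\|u\|_\Sigma^2 .
\]
It follows that, for every $v$,
\begin{equation}\label{eq:dual}
|u\tp v|\lesssim\|u\|_\Sigma\sum_h\|v\|_{\Sigma_h^{-1}} .
\end{equation}

\medskip\noindent\underline{Conclusion.} Given $v$, apply Lemma~\ref{lem:window} with $A=h_*$ to $u=\Sigma^{-1}v$. Each $u_z$ has support of diameter at most $2Jh_*\le N/4$, and $u_z=0$ for $z$ outside a set of volume $\cO(N^d)$. Thus
\[
\int\|u_z\|_\Sigma\,dz\lesssim(N/h_*)^{d/2}\|u\|_\Sigma\lesssim J^{2d}\|v\|_{\Sigma^{-1}} .
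\]
Applying \eqref{eq:dual} to each $u_z$ and integrating gives $\|v\|_{\Sigma^{-1}}\lesssim J^{2d}\sum_h\|v\|_{\Sigma_h^{-1}}$. Together with $\Sigma_h\succeq\Sigma$, this proves
\[
J^{-1}\sum_h\Sigma_h^{-1}\preceq\Sigma^{-1}\preceq\cO(J^{4d+1})\sum_h\Sigma_h^{-1}.
\]
For each $h$, choose $F_h\in\cF_s$ with $F_h\preceq\Sigma_h^{-1}\preceq KF_h$, where $s,K\lesssim J^{9d}$. Then $F=J^{-1}\sum_hF_h$ belongs to $\cF_s$ and satisfies $F\preceq\Sigma^{-1}\preceq\cO(KJ^{4d+2})F$. Hence $\chi(\Sigma)\lesssim J^{\cO(d)}$.
\end{proof}

\end{document}
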